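# Two Lemmas Suffice to Learn Balls of Strings from Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becerra-Bonache, de la Higuera, Janodet and Tantini proved that a ball of strings for the edit distance, with centre $o$ and radius $r$ over an alphabet $\Sigma$, can be identified from $O(|\Sigma|+|o|+r)$ exact correction queries. The running time is polynomial when $r$ is polynomially bounded in $|o|$. We give a simpler, self-contained proof made of two short lemmas. One recognises a longest string of the ball from the length of a single answer. The other reads the centre off that string without knowing the radius. We need neither a description of the possible corrections nor any counting of letters. The algorithm asks at most $N+\lceil\log_2(N+1)\rceil+2$ queries, where $N=|o|+r$, whatever the size of the alphabet.

**Keywords:** Grammatical Inference, Query Learning, Correction Queries, Edit Distance, Balls of Strings.

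## 1 Introduction

How much can you find out about a dictionary that you may not open? Suppose that a spelling checker stands between you and the book. It lets the listed words through, and replaces anything else by a nearest listed word. You could type the whole alphabet many times in a row. Every reasonably short word is hidden in such a text, so the cheapest repair is to erase as few letters as possible, and the checker gives away one of its longest words. When the dictionary is a ball for the edit distance, a longest word is a good start for finding all the others.

This game is an instance of Angluin's query learning [1], and the checker answers *correction queries*. Becerra-Bonache, de la Higuera, Janodet and Tantini studied it in [2], and later in the journal article [3]. Their main theorem [2, Theo. 5] is that balls of polynomially bounded radius are identifiable in polynomial time with $O(|\Sigma|+|o|+r)$ such queries.

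The proof in [2] first characterises all the corrections of a string, and the longest strings of a ball. It then queries a high power of each letter and counts occurrences in the answers. The counts tell the Learner how many copies of the alphabet to type in order to get a longest string. They also provide a linear system, from which he obtains $r$. Finally, he moves $r$ inserted letters to the front of the longest string and cuts them off.

We keep several ideas from [2]: going through a longest string, submitting repeated copies of the alphabet, doubling an exponent until the answer is short, and testing modified strings of maximum length. Two observations make the rest unnecessary. First, the answer to the repeated alphabet shows by itself when there were enough copies. Second, the centre can be extracted without the radius, which then comes from a subtraction.

Related ideas occur elsewhere. Deleting letters from a positive example for as long as it stays positive is a standard technique; Mousawi, San Pietro and Zilles [4] combine it with universal words to learn shuffle ideals. Hu et al. [5] recover a string from its edit distances to the queries, and they too exploit the link between distance and subsequences (Prop. 1 below). Our proof invokes no result from any of these works.

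Sect. 2 recalls the balls and the elementary facts that we need, and Sect. 3 fixes the learning model. The proof is in Sect. 4. We compare it with the original one in Sect. 5.

## 2 On Balls and Subsequences

Let $\Sigma=\{a_1,\dots,a_n\}$ be a nonempty alphabet, and let $\lambda$ be the empty string. We write $x\preceq y$ when $x$ is a *subsequence* of $y$, that is, when $x$ can be obtained by erasing letters of $y$. For all strings $p,t,y$ and every letter $c$:

- **(S1)** $pt\preceq py$ iff $t\preceq y$.
- **(S2)** If $t$ does not begin with $c$, then $t\preceq cy$ iff $t\preceq y$.

In both rules the implication from right to left is clear. Conversely, in an occurrence of $pt$ in $py$, the prefix $p$ uses $|p|$ positions, so $t$ lies within $y$. In (S2), an occurrence of $t$ cannot use the initial $c$.

The *edit distance* $d(x,y)$ is the least number of insertions, deletions and substitutions of a letter that turn $x$ into $y$ [6]. It is symmetric, since each operation can be undone by another. We need one more standard fact.

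**Proposition 1.** *For all strings $x,y$, we have $d(x,y)\ge |y|-|x|$, with equality iff $x\preceq y$.*

*Proof.* An insertion increases the length by 1, and the other operations do not increase it. So turning $x$ into $y$ takes at least $|y|-|x|$ operations, and takes exactly that many iff they are all insertions. Insertions alone suffice iff $x\preceq y$. □

The *ball* of centre $o\in\Sigma^*$ and radius $r\in\mathbb N$ is $B_r(o)=\{x\in\Sigma^*: d(o,x)\le r\}$. It is represented by the pair $(o,r)$, of size about $|o|+\log r$.

**Definition 1** ([2]). *Given a polynomial $q$, the ball $B_r(o)$ is $q$-good if $r\le q(|o|)$. The set of $q$-good balls over $\Sigma$ is denoted $\mathcal{GB}_q(\Sigma)$.*

From now on, the target is $B=B_r(o)$, and $N=|o|+r$. Prop. 1 says that $d(o,x)\ge r+(|x|-N)$, with equality iff $o\preceq x$. Hence:

- **(B1)** Every string of $B$ has length at most $N$.
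- **(B2)** A string $x$ of length $N$ belongs to $B$ iff $o\preceq x$.

## 3 Learning from Corrections

The Learner (he) knows $\Sigma$, but has no information on $o$ or $r$. He must output a representation of $B$ after questioning the Oracle (she).

**Definition 2** ([2]). *The answer $\mathrm{CQ}(x)$ to a correction query $x\in\Sigma^*$ is* YES *if $x\in B$. Otherwise it is a string of $B$ at minimum edit distance from $x$.*

The Oracle may break ties as she pleases, even maliciously. We write $\mathrm{Near}(x)$ for $x$ itself if she answers YES, and for her correction otherwise. In both cases, $\mathrm{Near}(x)$ costs one query and is a string of $B$ closest to $x$.

## 4 Identifying Balls from a Longest String

Suppose first that $|\Sigma|\ge2$ and that the Learner holds a string $w\in B$ of length $N$. By (B2), the centre is a subsequence of $w$. He scans $w$ from left to right and keeps a letter only when he cannot do without it. He cannot test this by erasing letters, because (B2) only concerns strings of length $N$. So he restores the length with copies of a letter *different from the one under test*.

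**Algorithm 1** READ_CENTRE

**Require:** $|\Sigma|\ge 2$ and a string $w=w_1\dots w_N\in B$ of length $N$
**Ensure:** the centre $o$

1. $p\leftarrow\lambda$
2. **for** $i=1$ to $N$ **do**
3. &emsp; $c\leftarrow$ any letter other than $w_i$
4. &emsp; **if** $\mathrm{CQ}(p\,c^{\,i-|p|}\,w_{i+1}\dots w_N)\ne$ YES **then** $p\leftarrow p\,w_i$
5. **return** $p$

E.g., for $B_2(bb)$ over $\{a,b\}$ and $w=baba$, the run is as follows.

| $i$ | $w_i$ | query | accepted | $p$ afterwards |
|---|---|---|---|---|
| 1 | $b$ | $aaba$ | no | $b$ |
| 2 | $a$ | $bbba$ | yes | $b$ |
| 3 | $b$ | $baaa$ | no | $bb$ |
| 4 | $a$ | $bbbb$ | yes | $bb$ |

**Lemma 1.** *If $|\Sigma|\ge2$, $w\in B$ and $|w|=N$, then Algo. 1 returns $o$ after $N$ queries, each of length $N$.*

*Proof.* The string $p$ gains at most one letter per round, so the queries are well defined and have length $N$. We show that after $i$ rounds,

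$$o=pt\quad\text{for some } t\preceq w_{i+1}\dots w_N .$$

For $i=0$, this is (B2). Consider round $i\ge 1$, and let $s=w_{i+1}\dots w_N$ and $j=i-|p|$. By induction, $o=pt$ with $t\preceq w_is$. By (B2) and (S1), the query $pc^js$ is accepted iff $t\preceq c^js$.

- If it is accepted, then $t\preceq w_is$ and $t\preceq c^js$. As $t$ cannot begin with both $w_i$ and $c$, (S2) gives $t\preceq s$. The invariant holds with the same $p$.
- If it is rejected, then $t\not\preceq s$. As $t\preceq w_is$, (S2) forces $t=w_it'$, and (S1) gives $t'\preceq s$. The invariant holds with $pw_i$ and $t'$.

After $N$ rounds we have $t\preceq\lambda$, so $p=o$. □

It remains to obtain $w$. The Learner submits $k$ copies of the alphabet. He does not know how large $k$ should be, but the answer tells him.

**Lemma 2.** *Let $k\ge1$, $u=(a_1\dots a_n)^k$ and $w=\mathrm{Near}(u)$. If $|w|<k$, then $|w|=N$.*

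*Proof.* By (B1), $|w|\le N$. Suppose that $|w|<N$, and let $z$ be the prefix of $oa_1^r$ of length $|w|+1$. Then $z\in B$. Indeed, either $z=oa_1^j$ with $j\le r$, or $z$ is a prefix of $o$, in which case Prop. 1 gives

$$d(z,o)=|o|-|z|<|o|-|w|\le d(w,o)\le r .$$

Moreover $|z|\le k$, so $z\preceq u$: take one letter from each of the first $|z|$ copies of the alphabet. By Prop. 1 again,

$$d(z,u)=|u|-|z|<|u|-|w|\le d(w,u).$$

Thus $z$ is a string of $B$ closer to $u$ than $w$ is, a contradiction. □

The Learner therefore doubles $k$ until the answer has fewer than $k$ letters.

**Algorithm 2** Identification of a ball

**Require:** the alphabet $\Sigma=\{a_1,\dots,a_n\}$, with $n\ge2$
**Ensure:** the pair $(o,r)$

1. $k\leftarrow1$; $w\leftarrow\mathrm{Near}(a_1\dots a_n)$
2. **while** $|w|\ge k$ **do** $k\leftarrow2k$; $w\leftarrow\mathrm{Near}((a_1\dots a_n)^k)$
3. $p\leftarrow$ READ_CENTRE$(w)$
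4. **return** $(p,\ |w|-|p|)$

For $B_2(bb)$, the strings $ab$ and $abab$ are accepted, and $(ab)^4$ is corrected to a string of length 4. Then $(ab)^8$ is corrected to, say, $baba$. Since $4<8$, the loop stops. The run shown above yields $bb$, and the radius is $4-2=2$.

**Theorem 1.** *Over any nonempty finite alphabet $\Sigma$, every ball $B_r(o)$ is identifiable with at most $N+\lceil\log_2(N+1)\rceil+2$ correction queries and in time polynomial in $|\Sigma|$ and $N=|o|+r$, however the Oracle chooses among the closest strings. If $|\Sigma|\ge2$, the output is the pair $(o,r)$ itself.*

*In particular, for every fixed polynomial $q$, the class $\mathcal{GB}_q(\Sigma)$ is identifiable in polynomial time with $O(|\Sigma|+|o|+r)$ correction queries.*

*Proof.* By (B1), the loop of Algo. 2 stops at the latest when $k$ first exceeds $N$. So lines 1–2 use at most $\lceil\log_2(N+1)\rceil+1$ queries, each of length at most $|\Sigma|(2N+1)$. At that point $w\in B$, and $|w|=N$ by Lemma 2. If $|\Sigma|\ge2$, Lemma 1 gives $p=o$ after $N$ more queries, and then $|w|-|p|=r$.

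If $\Sigma=\{a\}$, then $B=\{a^i:\ell\le i\le N\}$, where $\ell=\max(0,|o|-r)$. Lines 1–2 still give $N$, and one more query gives $\mathrm{Near}(\lambda)=a^\ell$. The Learner returns $(a^m,N-m)$ with $m=\lfloor(N+\ell)/2\rfloor$. If $r\le|o|$, this pair is $(o,r)$. Otherwise $\ell=0$ and $m\le N-m$, so the pair represents $\{a^i:0\le i\le N\}=B$.

In both cases, the Learner only writes his queries, reads answers of length at most $N$ and updates counters. His running time is thus polynomial in $|\Sigma|$ and $N$. For a $q$-good ball, $N\le|o|+q(|o|)$ is polynomial in the size of the representation. □

## 5 Discussion and Conclusion

We have proved the main theorem of [2] in full, and removed the term $|\Sigma|$ from the number of queries. We have also covered the one-letter alphabet, which the algorithm of [2] leaves out since it divides by $|\Sigma|-1$. The table shows what has become of each ingredient of the original proof.

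| In [2] | Here |
|---|---|
| Characterisation of all corrections (Theo. 3) | Not needed |
| Characterisation of the longest strings (Prop. 2) | (B1) and (B2), immediate from Prop. 1 |
| Letter counts in the corrections of $a^j$ (Lemma 3) | Not needed |
| Linear system for the radius | Not needed |
| Corrections of $(a_1\dots a_n)^k$, given $k\ge N$ (Lemma 2) | Lemma 2, with a hypothesis that the Learner can check |
| Extraction of the centre, given $r$ (Lemma 1) | Lemma 1, without $r$ |

The uniqueness of the representation when $|\Sigma|\ge2$, which is Theo. 1 of [2], also follows. If two pairs represent the same language, a single run of Algo. 2 on that language must return both of them, so they are equal.

The choice of the padding letter in Algo. 1 matters, because a padding letter may stand in for a letter of the centre. The extraction procedure as printed in [2, Algo. 1] pads with one fixed letter and stops after $r$ accepted queries. For the target $B_1(aa)$, the string $w=aba$ and the padding letter $a$, its first query is $aba$ itself. This query is accepted, and the procedure returns $ba$. Requiring $c\ne w_i$ rules out this situation.

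Finally, our theorem, like the original one, assumes that the Oracle is exact. We claim nothing about the approximate Oracles studied experimentally in [2]. We note only that Algo. 1 uses nothing but the acceptance or rejection of its queries. The quality of the corrections therefore matters only in the logarithmically many queries that look for a longest string.
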